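# How Many Features Do LQR Experts Share?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for multi-task imitation learning on a linear system assume that the experts factor through a common $k$-dimensional representation. We ask what $k$ is when the experts are LQR controllers for one plant and differ only in $p$ cost weights. For fixed $p$ and a fixed range of weights, the worst-case number of linear features needed to track every expert in closed loop, to relative error $\varepsilon$, is
$$\Theta\Big(n_u\min\big\{\tau\log(1/\varepsilon),\ \log^p(\tau/\varepsilon),\ \varepsilon^{-p}\big\}\Big).$$
Here $n_u$ is the input dimension and $\tau$ is the effective horizon of the experts. The state dimension does not appear. As a consequence, pre-training followed by fine-tuning is sample efficient for randomly drawn LQR experts, without any low-rank or task diversity assumption.

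**Keywords:** Imitation learning, representation learning, linear quadratic regulator, Kolmogorov widths

## 1 Introduction

Zhang et al. (2022) showed that demonstrations of several source controllers can sharply reduce the data needed to imitate a new controller on the same linear system. Their hypothesis is that all gains have the form $K^{(h)}=F^{(h)}\Phi$, for one matrix $\Phi$ with $k$ rows. In their experiment, the experts come from sweeping the state weight of an LQR problem. The factorization is then enforced by embedding a four-dimensional plant in fifty dimensions.

Is the embedding needed? Suppose the plant has no low-dimensional structure, and the experts merely trade off the same few objectives in different ways. Do they share a small representation anyway, and how small is it?

Their gains need not lie in any small subspace, so the question is one of approximation. The relevant error is the closed-loop tracking error, which behaves differently from error in the gain. An accurate gain may fail to stabilize, and an inaccurate one may perform almost optimally. In particular, a lower bound on the numerical rank of the gains does not by itself answer the question.

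**Theorem 1.1 (main result, informal).** *For LQR experts that differ in $p$ cost weights, the number of shared features required per input channel on the worst plant is*
$$\asymp\ \min\Big\{\text{horizon}\times\log\frac1{\text{error}},\quad \log^p\frac{\text{horizon}}{\text{error}},\quad \frac1{\text{error}^{\,p}}\Big\}.$$

The three terms come from three representations: short-range predictions, polynomial expansion in the weights, and a lookup table of experts. For polynomial horizons, polylogarithmically many features suffice. For exponentially long horizons, linear features can be no more economical than the lookup table, even though the gains are analytic in the weights.

Our contributions are as follows.

- We give three representations whose sizes do not depend on the state dimension (§3.1).
- We prove matching closed-loop lower bounds in every regime (§3.2). This is the main technical part.
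- We bound the excess risk of multi-task imitation learning without assuming a representation or diverse source tasks (§3.3).

### 1.1 Related Work

**Multi-task representation learning:** Du et al. (2021) and Tripuraneni et al. (2021) analyze regression with a shared subspace, and Zhang et al. (2022) extend the analysis to linear imitation. Later work provides efficient algorithms, nonlinear representations and sharp subspace rates (Zhang et al., 2024a,b; Cai et al., 2026). These works take the existence and dimension of the representation as given. Drawing the tasks at random, as in §3.3, is standard in learning to learn (Maurer et al., 2016).

**Reduced bases:** Solutions of coercive problems with $p$ affine parameters lie within $\varepsilon$ of a subspace of dimension $O(\log^p(1/\varepsilon))$. See Maday et al. (2002) for one parameter, Bachmayr and Cohen (2017) for several, and Li and Zhang (2026) for recent work on widths under holomorphic maps. Our Lemma A.2 applies the Neumann series argument from this literature to trajectories. Bachmayr and Cohen show that additional structure can lower the exponent $p$. We determine when the structure of LQR does so. Schmidt and Haasdonk (2018) develop reduced bases for parametric Riccati equations. We know of no earlier matching bounds on the number of features needed in closed loop.

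**Covering a family of control tasks:** Preiss and Sukhatme (2021) introduce suboptimal covering numbers and determine their growth for scalar plants. Jadbabaie et al. (2024) approximate the LQR Pareto front with a grid of weights, with plant-dependent constants. Our third representation is a grid of this kind. Our lower bounds apply to all linear features, so they also apply to such covers.

**Spectral factorization:** Spectral factorization is discontinuous in the uniform norm (Anderson, 1985). Our second lower bound uses this effect to place a Fourier matrix inside a family of experts. Its comparison of past and future signals follows the viewpoint of Helson and Szegő (1960).

## 2 Problem Formulation

### 2.1 Multi-Task Imitation Learning

We use the model of Zhang et al. (2022). Task $h\in[H+1]$ generates data from
$$x[t+1]=Ax[t]+Bu[t]+w[t],\qquad u[t]=K^{(h)}x[t]+z[t],$$
where $x[t]\in\mathbb R^{n_x}$ and $u[t]\in\mathbb R^{n_u}$. The noises $w[t]\sim\mathcal N(0,\Sigma_w^{(h)})$ and $z[t]\sim\mathcal N(0,\sigma_z^2I)$ are independent and nondegenerate. Each trajectory has length $T$ and starts from the stationary law $\mathcal N(0,\Sigma_x^{(h)})$. There are $N_1$ independent trajectories for each source task $h\le H$, and $N_2\le N_1$ for the target task $H+1$.

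Stack the states and inputs of task $h$ as the rows of $\mathbf X^{(h)}$ and $\mathbf U^{(h)}$. Pre-training computes an exact minimizer
$$\hat\Phi,\hat F^{(1)},\dots,\hat F^{(H)}\in\operatorname*{argmin}_{\Phi\in\mathbb R^{k\times n_x},\,F^{(h)}}\ \sum_{h=1}^H\big\|\mathbf U^{(h)}-\mathbf X^{(h)}(F^{(h)}\Phi)^\top\big\|_F^2.\tag{1}$$
Fine-tuning fits $\hat F^{(H+1)}$ to the target data by least squares, with $\hat\Phi$ fixed. Writing $\|\Delta\|_h^2=\operatorname{tr}(\Delta\Sigma_x^{(h)}\Delta^\top)$, the excess risk is
$$\mathrm{ER}=\tfrac12\big\|\hat F^{(H+1)}\hat\Phi-K^{(H+1)}\big\|_{H+1}^2.$$

### 2.2 System and Expert Assumptions

Fix $p\ge1$ and $\kappa>1$. An *LQR family* consists of a stabilizable pair $(A,B)$ and costs
$$Q_\theta=Q_0+\sum_{j=1}^p\theta_jQ_j\succ0,\qquad R_\theta=R_0+\sum_{j=1}^p\theta_jR_j\succ0,\qquad\theta\in[1,\kappa]^p,$$
where all $Q_j,R_j\succeq0$. A stabilizing gain $K$ has cost matrix
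$$P_\theta(K)=\sum_{t\ge0}\big((A+BK)^t\big)^\top(Q_\theta+K^\top R_\theta K)(A+BK)^t.$$
The expert $K_\theta$ is the optimal gain. We write $P_\theta=P_\theta(K_\theta)$ and $\Psi_\theta=R_\theta+B^\top P_\theta B$.

**Definition 2.1 (horizon).** The family has *horizon* $\tau$ if $P_\theta\preceq\tau Q_\theta$ for all $\theta$.

Every family has a finite horizon, by compactness. Along a noiseless expert trajectory, $x^\top P_\theta x$ is multiplied by at most $1-1/\tau$ at each step.

**Definition 2.2 ($\varepsilon$-representation).** A matrix $\Phi\in\mathbb R^{k\times n_x}$ is an *$\varepsilon$-representation* if for every $\theta$ there is an $F$ such that $F\Phi$ is stabilizing and
$$P_\theta(F\Phi)\preceq(1+\varepsilon^2)P_\theta.\tag{2}$$

Condition (2) is a tracking guarantee. Run $F\Phi$ and $K_\theta$ on the same noise, obtaining $(\hat x,\hat u)$ and $(x_\star,u_\star)$. By identity (4) below and superposition, (2) holds exactly when, in steady state and for every process noise covariance,
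$$\mathbb E\big[\|\hat x-x_\star\|_{Q_\theta}^2+\|\hat u-u_\star\|_{R_\theta}^2\big]\le\varepsilon^2\,\mathbb E\big[\|x_\star\|_{Q_\theta}^2+\|K_\theta x_\star\|_{R_\theta}^2\big].$$
Like the exact factorization it relaxes, the definition does not depend on the noise covariances of the tasks.

Let $k^\star(n_u,\tau,\varepsilon)$ be the least $k$ such that every family with $n_u$ inputs and horizon $\tau$, of any state dimension, has an $\varepsilon$-representation with $k$ rows.

### 2.3 Notation

We write $\|x\|_M^2=x^*Mx$. An unmarked norm is Euclidean for vectors and square-summable sequences, and spectral for matrices and operators. For a multi-index $a$, $|a|$ is the sum of its entries. Positive constants $c,C$ may change from line to line, and $\lesssim,\asymp$ hide such constants. Each result states what they depend on.

## 3 Dimension of the Shared Representation

**Theorem 3.1 (number of shared features).** *For all $n_u\ge1$, $\tau\ge C$ and $0<\varepsilon\le c$,*
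$$k^\star(n_u,\tau,\varepsilon)\asymp n_u\min\big\{\tau\log(1/\varepsilon),\ \log^p(\tau/\varepsilon),\ \varepsilon^{-p}\big\}.$$
*All constants depend only on $p$ and $\kappa$.*

### 3.1 Upper Bounds: Three Representations

**Theorem 3.2.** *Let $0<\varepsilon\le1$. Every family with horizon $\tau$ has $\varepsilon$-representations of each of the following dimensions:*

1. $n_u\big(1+p\lceil\tau\log(2\kappa\tau/\varepsilon^2)\rceil\big)$;
2. $n_u\big(\lceil\log_3\kappa\rceil\,\lceil\log_4(24\tau/\varepsilon^2)\rceil\big)^p$;
3. $n_u\lceil3\varepsilon^{-1}\log\kappa\rceil^p$.

The first bound is linear in $p$. Its features record how each objective would respond to a change in each of the next few inputs. The proofs are in Appendix A.

### 3.2 Lower Bounds: Two Hard Plants

**Theorem 3.3.** *Let $n_u\ge1$.*

*(a) For integers $1\le q\le\ell$, there is a family with horizon $Cq^{p-1}$ for which every $\varepsilon$-representation with $\varepsilon\le e^{-C\ell}$ has $k\ge n_uq^{p-1}\ell/2$. Here $C$ depends only on $p$ and $\kappa$.*

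*(b) For an integer $q\ge4$, set*
$$\mu=\log\frac{2+\kappa}3,\qquad\Lambda=\frac q\mu+\log\big(q(1+\mu)\big).$$
*There is a family with horizon $\kappa^5e^{C\Lambda}$ for which every $\varepsilon$-representation with $\varepsilon\le1/(C\Lambda)$ has $k\ge n_uq^p/2$. Here $C$ depends only on $p$.*

Both plants are open-loop stable, and only the state cost varies. The proofs are in Appendices B and C.

*Proof of Theorem 3.1.* Suppose first that $\tau\le1/\varepsilon$. Then $\log(\tau/\varepsilon)\asymp\log(1/\varepsilon)$, so Theorem 3.2 gives the upper bound. Apply part (a) with $\ell=\lfloor c\log(1/\varepsilon)\rfloor$ and $q=\min\{\ell,\lfloor(c\tau)^{1/(p-1)}\rfloor\}$, taking $q=1$ if $p=1$. This gives $k^\star\gtrsim n_u\min\{\tau\ell,\ell^p\}$, which suffices.

Now suppose that $\tau\ge1/\varepsilon$. Then $\log^p(\tau/\varepsilon)\asymp\log^p\tau\lesssim\tau$, so the first term of the minimum can be dropped. Items 2 and 3 of Theorem 3.2 give the upper bound. Part (b) with $q=\lfloor c\min\{\log\tau,1/\varepsilon\}\rfloor$ gives the lower bound. ∎

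**Remark 3.1 (range of the weights).** Let $L=\min\{\log\tau,1/\varepsilon\}$. Suppose that $\kappa\ge4$, $\tau\ge\max\{\kappa^{10},1/\varepsilon\}$ and $L\ge C\log\log(4\kappa)$. Theorem 3.2 and part (b) with $q=\lfloor c\mu L\rfloor$ give $k^\star\asymp n_u(L\log\kappa)^p$, with constants depending on $p$ alone. So the dependence on $\kappa$ is also sharp in this range.

**Remark 3.2 (nonlinear features).** Part (a) also holds for continuous nonlinear features followed by arbitrary deterministic controllers, with (2) read as a cost bound from every initial state. When $\tau\le1/\varepsilon$, such features therefore save at most a constant factor in the worst case.

### 3.3 Excess Risk Bound: Transfer Without Structural Assumptions

Let the pairs $(\theta^{(h)},\Sigma_w^{(h)})$, $h\in[H+1]$, be i.i.d. from an arbitrary distribution, and let $K^{(h)}=K_{\theta^{(h)}}$. The learner is not given the plant, the cost matrices or the weights. Suppose that deterministic positive constants satisfy, almost surely and for every $h$,
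$$\underline\lambda I\preceq\Sigma_x^{(h)}\preceq\bar\lambda I,\qquad\Sigma_x^{(h)}\succeq c_{\rm cov}\Sigma_x^{(H+1)},\qquad\sum_{t\ge0}\|(A+BK^{(h)})^t\|\le\mathcal J.$$
These are the quantities used by Zhang et al. (2022). In addition, let $S\ge1$ be an almost sure upper bound on $\operatorname{tr}(P_{\theta^{(h)}}\Sigma_x^{(h)})/(\sigma_z^2\lambda_{\min}(R_{\theta^{(h)}}))$.

**Theorem 3.4 (target task excess risk).** *Let $\delta\in(0,1/2)$, and set*
$$r=\big(\lceil\log_3\kappa\rceil\,\lceil\log_4(12SN_1T)\rceil\big)^p,\qquad k=rn_u.$$
*Suppose that $2k\le n_x$, $H\ge2r/\delta$, and*
$$N_1T\gtrsim\mathcal J^2(\bar\lambda/\underline\lambda)\big(n_x+\log(H/\delta)\big),\qquad N_2T\gtrsim\mathcal J^2(\bar\lambda/\underline\lambda)\big(k+\log(1/\delta)\big).$$
*Define $\mathcal C=kn_uH+kn_x\log(N_1T\bar\lambda/\underline\lambda)+\log(1/\delta)$. With probability at least $1-2\delta$,*
$$\mathrm{ER}\lesssim\sigma_z^2\left(\frac r{c_{\rm cov}\delta}\cdot\frac{\mathcal C}{HN_1T}+\frac{kn_u+\log(1/\delta)}{N_2T}\right).\tag{3}$$
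*The hidden constants are universal.*

For fixed $p$, $\delta$ and $c_{\rm cov}$, the bound is
$$\sigma_z^2\cdot\tilde O\Big(\frac{n_un_x}{HN_1T}+\frac{n_u^2}{N_2T}\Big).$$
This is the rate of Zhang et al. (2022) with $k=\tilde O(n_u)$, obtained without their factorization and diversity assumptions. Direct imitation has rate $\sigma_z^2n_un_x/(N_2T)$. The proof is in Appendix D.

## 4 Examples

**Sweeping one weight.** The experts of Zhang et al. (2022) have $R=I$ and $Q=\alpha I$ with $\alpha\in[10^{-2},10^2]$. This is a family with $p=1$ and $\kappa=10^4$. By Theorem 3.2, the same sweep on any stabilizable plant has an $\varepsilon$-representation of dimension $9n_u\lceil\log_4(24\tau/\varepsilon^2)\rceil$. The constant is too large to be useful in their fifty-dimensional example, but the bound shows that large plants need no embedding.

**Averaging two experts.** The next example isolates the obstruction that arises at long horizons.

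**Proposition 4.1.** *For every $\kappa>1$ there is an open-loop stable family with $p=n_u=1$ for which $\frac12(K_1+K_\kappa)$ is not stabilizing.*

When $\kappa$ is close to one, each of these two experts is nearly optimal for the other's cost. Their return differences have nearly equal moduli on the unit circle. Their phases, however, can differ by $\pi$, and the two then cancel in the average. The proof is at the end of Appendix C.

## 5 Conclusion and Future Work

LQR experts that differ in a few cost weights always share an approximate representation whose size is independent of the state dimension. We determined its worst-case size up to constants, and showed that the usual two-stage procedure benefits from it.

Our lower bounds concern the number of features, and we do not claim that (3) is minimax. They also require one gain to serve every noise covariance. At long horizons, it remains open whether fewer features suffice when the covariance is fixed, when the features are nonlinear, or when the controller has memory.

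## References

- B. D. O. Anderson (1985). Continuity of the spectral factorization operation. *Mat. Apl. Comput.* 4.
- M. Bachmayr and A. Cohen (2017). Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.* 86. arXiv:1502.03117.
- T. Cai, A. Chakraborty and S. Kpotufe (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.
- R. DeVore, R. Howard and C. Micchelli (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63.
- S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei (2021). Few-shot learning via learning the representation, provably. *ICLR*.
- H. Helson and G. Szegő (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* 51.
- A. Jadbabaie, D. Shah and S. Sinclair (2024). Multi-objective LQR with linear scalarization. arXiv:2408.04488.
- Y. Li and G. Zhang (2026). Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.
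- Y. Maday, A. Patera and G. Turinici (2002). A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations. *J. Sci. Comput.* 17.
- A. Maurer, M. Pontil and B. Romera-Paredes (2016). The benefit of multitask representation learning. *JMLR* 17.
- J. Preiss and G. Sukhatme (2021). Suboptimal coverings for continuous spaces of control tasks. arXiv:2104.11865.
- T. Ransford (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- J. Rossiter, B. Kouvaritakis and M. Rice (1998). A numerically robust state-space approach to stable-predictive control strategies. *Automatica* 34.
- A. Schmidt and B. Haasdonk (2018). Reduced basis approximation of large scale parametric algebraic Riccati equations. *ESAIM: COCV* 24.
- N. Tripuraneni, C. Jin and M. Jordan (2021). Provable meta-learning of linear representations. *ICML*.
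- T. Zhang, K. Kang, B. Lee, C. Tomlin, S. Levine, S. Tu and N. Matni (2022). Multi-task imitation learning for linear dynamical systems. arXiv:2212.00186.
- T. Zhang, L. Toso, J. Anderson and N. Matni (2024a). Sample-efficient linear representation learning from non-IID non-isotropic data. arXiv:2308.04428.
- T. Zhang, B. Lee, I. Ziemann, G. Pappas and N. Matni (2024b). Guarantees for nonlinear representation learning: Non-identical covariates, dependent data, fewer samples. arXiv:2410.11227.

## A Constructing the representations

Give square-summable sequences $\xi=(x[t],u[t])_{t\ge0}$ the Hilbert norm
$$\|\xi\|_\theta^2=\sum_{t\ge0}\big(\|x[t]\|_{Q_\theta}^2+\|u[t]\|_{R_\theta}^2\big).$$
Let $\mathcal T(x)$ be the closed affine space of such sequences with $x[0]=x$ and $x[t+1]=Ax[t]+Bu[t]$. The Riccati equation gives
$$\|x\|_{Q_\theta}^2+\|u\|_{R_\theta}^2+\|Ax+Bu\|_{P_\theta}^2=\|x\|_{P_\theta}^2+\|u-K_\theta x\|_{\Psi_\theta}^2.$$
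Summing over time shows that the expert trajectory $\xi_\theta(x)$ has the least norm in $\mathcal T(x)$. It is therefore $\theta$-orthogonal to $\mathcal T(0)$, and every $\xi\in\mathcal T(x)$ satisfies
$$\|\xi\|_\theta^2-\|x\|_{P_\theta}^2=\|\xi-\xi_\theta(x)\|_\theta^2\ \ge\ \|u[0]-K_\theta x\|_{\Psi_\theta}^2.\tag{4}$$

**Lemma A.1.** *Let $\varepsilon\le1$ and $\Delta=K-K_\theta$. If $\Delta^\top\Psi_\theta\Delta\preceq\frac{\varepsilon^2}{2\tau}P_\theta$, then $K$ is stabilizing and $P_\theta(K)\preceq(1+\varepsilon^2)P_\theta$.*

*Proof.* By the one-step identity and $P_\theta\preceq\tau Q_\theta$,
$$P_\theta-(A+BK)^\top P_\theta(A+BK)=Q_\theta+K^\top R_\theta K-\Delta^\top\Psi_\theta\Delta\succeq\big(1-\tfrac{\varepsilon^2}2\big)(Q_\theta+K^\top R_\theta K).$$
The right side is positive definite, so $K$ is stabilizing. Summing along the closed loop gives $(1-\varepsilon^2/2)P_\theta(K)\preceq P_\theta$, and $(1-\varepsilon^2/2)^{-1}\le1+\varepsilon^2$. ∎

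**Lemma A.2.** *Let $m\ge1$ and $r=(m\lceil\log_3\kappa\rceil)^p$. There are piecewise polynomial scalar functions $\psi_1,\dots,\psi_r$ and matrices $G_1,\dots,G_r$ such that $\tilde K_\theta=\sum_i\psi_i(\theta)G_i$ satisfies, for all $\theta$,*
$$(\tilde K_\theta-K_\theta)^\top\Psi_\theta(\tilde K_\theta-K_\theta)\preceq12\cdot4^{-m}P_\theta.$$

*Proof.* Split $[1,\kappa]$ into $\lceil\log_3\kappa\rceil$ intervals with endpoint ratios at most 3. Consider one of the resulting boxes, with center $\bar\theta$. On it, $\theta_j=\bar\theta_j(1+y_j)$ with $|y_j|\le1/2$. Hence
$$\langle\xi,\eta\rangle_\theta=\langle(I+M_y)\xi,\eta\rangle_{\bar\theta},$$
where $M_y$ is linear in $y$ and has $\bar\theta$-operator norm at most $1/2$.

Let $\Pi$ be the $\bar\theta$-orthogonal projection onto $\mathcal T(0)$. The two orthogonality conditions give $\Pi(I+M_y)\xi_\theta=0$ and $\Pi\xi_\theta=\xi_\theta-\xi_{\bar\theta}$. Therefore
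$$\xi_\theta(x)=\sum_{i\ge0}(-\Pi M_y)^i\xi_{\bar\theta}(x).$$
Let $\tilde\xi$ be the sum of the first $m$ terms. It belongs to $\mathcal T(x)$, is linear in $x$, and is a polynomial of degree less than $m$ in $y$. Since $P_{\bar\theta}\preceq2P_\theta$,
$$\|\tilde\xi-\xi_\theta(x)\|_\theta^2\le\tfrac32\,4^{1-m}\|x\|_{P_{\bar\theta}}^2\le12\cdot4^{-m}\|x\|_{P_\theta}^2.$$
Define $\tilde K_\theta x$ to be the first input of $\tilde\xi$, and apply (4). Each box uses at most $m^p$ monomials. ∎

*Proof of Theorem 3.2.*

**Item 1.** We use the parameterization of dual-mode predictive control (Rossiter et al., 1998). Put $\bar\theta=(1,\dots,1)$ and $m=\lceil\tau\log(2\kappa\tau/\varepsilon^2)\rceil$. Let $\mathcal T_m\subset\mathcal T(0)$ consist of the trajectories that follow $K_{\bar\theta}$ from time $m$ onward. Choose a basis $\eta_1,\dots,\eta_{mn_u}$ of this space.

Let $\tilde\xi$ be $\xi_{\bar\theta}(x)$ minus its $\theta$-orthogonal projection onto $\mathcal T_m$. For fixed $\theta$, this projection is a linear function of the numbers
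$$\langle\xi_{\bar\theta}(x),\eta_i\rangle_\theta=\sum_{j=1}^p(\theta_j-1)\langle\xi_{\bar\theta}(x),\eta_i\rangle_{(j)},$$
where $\langle\cdot,\cdot\rangle_{(j)}$ is the bilinear form of $(Q_j,R_j)$. Let $\Phi x$ consist of $K_{\bar\theta}x$ and the $pmn_u$ numbers $\langle\xi_{\bar\theta}(x),\eta_i\rangle_{(j)}$. The first input of $\tilde\xi$ then has the form $F_\theta\Phi x$.

Among trajectories from $x$ that follow $K_{\bar\theta}$ from time $m$, the trajectory $\tilde\xi$ has the least cost. Compare it with the one that uses $K_\theta$ for the first $m$ steps. Since $P_\theta(K_{\bar\theta})\preceq\kappa P_{\bar\theta}\preceq\kappa P_\theta$,
$$\|\tilde\xi\|_\theta^2-\|x\|_{P_\theta}^2\le\kappa(1-1/\tau)^m\|x\|_{P_\theta}^2\le\frac{\varepsilon^2}{2\tau}\|x\|_{P_\theta}^2.$$
Now apply (4) and Lemma A.1.

**Item 2.** Take $m=\lceil\log_4(24\tau/\varepsilon^2)\rceil$ in Lemma A.2, stack the $G_i$ to form $\Phi$, and apply Lemma A.1.

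**Item 3.** Use a geometric grid of ratio $1+\varepsilon/2$, with at most $\lceil3\varepsilon^{-1}\log\kappa\rceil$ points per coordinate. Stack the experts at the grid points to form $\Phi$. Given $\theta$, choose a grid point $\theta'$ with $\theta_j'\le\theta_j\le(1+\varepsilon/2)\theta_j'$. The difference $e=\xi_{\theta'}(x)-\xi_\theta(x)$ lies in $\mathcal T(0)$, so
$$\|e\|_\theta^2=\langle\xi_{\theta'},e\rangle_\theta-\langle\xi_{\theta'},e\rangle_{\theta'}\le\tfrac\varepsilon2\|\xi_{\theta'}\|_\theta\|e\|_\theta.$$
By (4), $\|e\|_\theta^2\le\frac{\varepsilon^2}4(\|x\|_{P_\theta}^2+\|e\|_\theta^2)$. Hence $\|e\|_\theta^2\le\varepsilon^2\|x\|_{P_\theta}^2$, and $K_{\theta'}$ satisfies (2). ∎

## B Lower bound for short horizons

We prove Theorem 3.3(a). The plan is to find a large subspace of states, each of which provokes a noticeable input from some expert. Constants depend on $p$ and $\kappa$.

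**The plant.** Put $n_j=(2q)^{j-1}$ for $j\in[p]$, $n=n_p$ and $\beta=2^{-1/n}$. Note that $n\le e^{C\ell}$. The state consists of a register of past inputs $s=(s_1,\dots,s_{2n})$ and a preview register $d=(d_0,\dots,d_{\ell n})$, all with entries in $\mathbb R^{n_u}$. The dynamics are
$$s_1[t+1]=u[t],\qquad s_{i+1}[t+1]=s_i[t],\qquad d_i[t+1]=\beta d_{i+1}[t],$$
where $d_{\ell n+1}=0$. The stage cost is
$$\|u\|^2+\|s\|^2+\|d\|^2+\|s_1-d_0\|^2+\sum_{j=1}^p\theta_j\sum_{i=1}^n\|s_i-s_{i+n_j}\|^2.$$
We have $I\preceq Q_\theta\preceq(3+4p\kappa)I$ and $\sum_t\|A^t\|^2\le2n+(1-\beta^2)^{-1}\le4n$. Thus $P_\theta\preceq P_\theta(0)\preceq CnI$, and the family has horizon $Cq^{p-1}$.

**The experts.** Given $v=(v_0,\dots,v_{\ell n-1})$, extended by zeros, let $x_v$ be the state with $s=0$, $d_0=0$ and $d_{t+1}=\beta^{-t-1}v_t$. Then $\|x_v\|\le2^\ell\|v\|$. Starting from $x_v$, we have $d_0[t+1]=v_t$.

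Let $\mathsf S$ be the forward shift on square-summable sequences indexed by $t\ge0$, with standard basis $(e_t)$. Define
$$L_j=2I-\mathsf S^{n_j}-(\mathsf S^*)^{n_j},\qquad\mathcal L_\theta=I+\nu\sum_j\theta_jL_j,\qquad\nu=\frac n{2n+2}\in\big[\tfrac14,\tfrac12\big].$$
These operators act on each input channel separately. Up to a term independent of $u$, the total cost from $x_v$ is $(2n+2)\langle u,\mathcal L_\theta u\rangle-2\langle u,v\rangle$. Minimizing gives
$$(2n+2)K_\theta x_v=g_v(\theta):=\sum_t(\mathcal L_\theta^{-1}e_0)_t\,v_t.\tag{5}$$
Let $U=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>-1/(4p)\}$. Since $0\preceq L_j\preceq4I$, the Hermitian part of $\mathcal L_\theta$ is at least $I/2$ on $U^p$. So $g_v$ is holomorphic on $U^p$, and $\|g_v\|\le2\|v\|$ there.

**Lemma B.1.** *Let $D=q^{p-1}\ell$. There is a subspace $\mathcal X$ of states, of dimension at least $n_uD/2$, such that*
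$$\max_{\theta\in[1,\kappa]^p}\|K_\theta x\|\ge e^{-C\ell}\|x\|\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Near zero, expand $\mathcal L_\theta^{-1}e_0=\sum_b\theta^by_b$. By the Neumann series, $y_b$ is $\nu^{|b|}$ times the sum, applied to $e_0$, of all ordered products with $b_j$ factors $-L_j$ for each $j$. In particular, $\|y_b\|\le(2p)^{|b|}$.

Let $\mathcal I=\{0,\dots,q-1\}^{p-1}\times\{0,\dots,\ell-1\}$ and $t(a)=\sum_ja_jn_j$. The $D$ integers $t(a)$, $a\in\mathcal I$, are distinct and less than $\ell n$. Define a $D\times D$ matrix by
$$M_{ba}=(y_b)_{t(a)},\qquad a,b\in\mathcal I.$$

*Step 1: $M$ is triangular.* Suppose $a\in\mathcal I$ and $a'\in\mathbb Z^p$ satisfy $t(a')=t(a)$. Then the carries $\gamma_j=(2q)^{-j}\sum_{i\le j}(a_i'-a_i)n_i$ are integers, $\gamma_0=\gamma_p=0$, and
$$a_j'=a_j+2q\gamma_j-\gamma_{j-1}.$$
For $j<p$, the bound $0\le a_j\le q-1$ gives $|a_j+2q\gamma_j|\ge a_j+2|\gamma_j|$. Consequently $\sum_j|a_j'|\ge|a|+\sum_j|\gamma_j|$. So either $a'=a$ or $\sum_j|a_j'|>|a|$.

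The entry $M_{ba}$ is a weighted sum over walks on the nonnegative integers from $0$ to $t(a)$. Each walk has $b_j$ steps of type $j$, and such a step has size $n_j$, $-n_j$ or $0$. The signed step counts $a'$ satisfy $t(a')=t(a)$ and $|a_j'|\le b_j$. If $|b|\le|a|$, the previous paragraph forces $a'=a=b$, so every step is forward.

Thus $M$ is triangular when $\mathcal I$ is ordered by total degree, and
$$M_{aa}=\nu^{|a|}\frac{|a|!}{a_1!\cdots a_p!}\ge4^{-p\ell}.$$

*Step 2: half of the singular values are large.* We have $\det M\ge4^{-p\ell D}$ and $\|M\|\le\sqrt D(2p)^{p\ell}\le e^{C\ell}$. Let $\sigma$ be the $\lceil D/2\rceil$-th largest singular value. If $\sigma\le1$, then
$$4^{-p\ell D}\le\det M\le e^{C\ell D/2}\sigma^{D/2}.$$
In all cases, therefore, $\sigma\ge e^{-C\ell}$.

It follows that there is a space $\mathcal V$ of $\mathbb R^{n_u}$-valued sequences supported on $t(\mathcal I)$, of dimension at least $n_uD/2$, on which $\|(M\otimes I)v\|\ge e^{-C\ell}\|v\|$. The blocks of $(M\otimes I)v$ are Taylor coefficients of $g_v$ of degree at most $p\ell$. Cauchy's estimate gives
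$$\max_{|\theta_1|,\dots,|\theta_p|\le1/(8p)}\|g_v(\theta)\|\ge e^{-C\ell}\|v\|\qquad(v\in\mathcal V).\tag{6}$$

*Step 3: return to admissible weights.* We use the two-constants theorem (Ransford, 1995, §4.3), applied to the subharmonic function $\log\|g\|$ on $U\setminus[1,\kappa]$. It provides $\alpha=\alpha(p,\kappa)>0$ with the following property. If $g$ is holomorphic on $U$, with $\|g\|\le1$ on $U$ and $\|g\|\le\eta\le1$ on $[1,\kappa]$, then $\|g(\zeta)\|\le\eta^\alpha$ for $|\zeta|\le1/(8p)$.

Apply this to $g_v/(2\|v\|)$ one variable at a time, which gives the exponent $\alpha^p$. With (6), we obtain $\max_{[1,\kappa]^p}\|g_v\|\ge e^{-C\ell}\|v\|$. By (5), the lemma holds for $\mathcal X=\{x_v:v\in\mathcal V\}$. ∎

*Proof of Theorem 3.3(a).* Suppose $\Phi$ is an $\varepsilon$-representation with $k<n_uD/2$. Some unit vector $x\in\mathcal X$ has $\Phi x=0$, so every gain $F\Phi$ applies zero input at $x$. By (2), (4) and $\Psi_\theta\succeq I$,
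$$\|K_\theta x\|^2\le\varepsilon^2\|x\|_{P_\theta}^2\le Cn\varepsilon^2\qquad\text{for every }\theta.$$
This contradicts Lemma B.1 when $\varepsilon\le e^{-C\ell}$ and $C$ is large enough. ∎

For Remark 3.2 we use the antipodal argument of DeVore et al. (1989). If $\varphi$ is a continuous map into $\mathbb R^k$ and $k<\dim\mathcal X$, the Borsuk–Ulam theorem gives a unit vector $x\in\mathcal X$ with $\varphi(x)=\varphi(-x)$. The controller then applies the same first input $u$ at both states. Since $\|K_\theta x\|\le\max_\pm\|u\pm K_\theta x\|$, the same contradiction follows.

## C Lower bound for long horizons

We prove Theorem 3.3(b). Constants depend only on $p$.

The plant is the delay line $x[t]=(u[t-1],\dots,u[t-n])$, with blocks $x_1,\dots,x_n\in\mathbb R^{n_u}$. Let $g_j(\zeta)=\sum_{t=0}^{n-1}g_{j,t}\zeta^t$ be real polynomials with $|g_j|\le1$ on the unit circle. The stage cost is
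$$\|u\|^2+\frac1n\|x\|^2+\sum_{j=1}^p\theta_j\Big\|\sum_{t=0}^{n-1}g_{j,t}x_{t+1}\Big\|^2.$$
Here $A^n=0$, $\|A\|\le1$ and $I/n\preceq Q_\theta\preceq(1+p\kappa)I$. Comparing with the zero gain shows that the family has horizon $n^2(1+p\kappa)$.

On the unit circle, put $W_\theta=2+\sum_j\theta_j|g_j|^2$. By the Fejér–Riesz theorem, $W_\theta=|f_\theta|^2$ for a real polynomial $f_\theta$ with no zeros in the closed disc. Comparing Fourier coefficients of $\log W_\theta$ gives, for $|\lambda|<1$,
$$\frac{f_\theta(\lambda)}{f_\theta(0)}=\exp\big(\mathcal H[\log W_\theta](\lambda)\big),\qquad\mathcal H[\varphi](\lambda):=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\lambda\,\varphi(\omega)}{e^{i\omega}-\lambda}\,d\omega.\tag{7}$$

The *return difference* of a gain $K$ is $\Gamma_K(\zeta)=I-Ks(\zeta)$, where $s(\zeta)=(\zeta I,\dots,\zeta^nI)^\top$. Since $\det\Gamma_K(\zeta)=\det(I-\zeta(A+BK))$, the gain is stabilizing exactly when $\Gamma_K$ is invertible on the closed disc.

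### C.1 Near-optimality constrains the return difference

**Lemma C.1.** *If $K$ is stabilizing and $P_\theta(K)\preceq(1+\varepsilon^2)P_\theta$, then for $|\lambda|<1$,*
$$\Big\|\frac{f_\theta(0)}{f_\theta(\lambda)}\Gamma_K(\lambda)-I\Big\|\le\Big(\frac{1+|\lambda|}{1-|\lambda|}\Big)^{\varepsilon/2}-1.$$

*Proof.* All system matrices are real, so we may use complex signals. Identify a two-sided square-summable input with $u(\zeta)=\sum_{t\in\mathbb Z}u[t]\zeta^t$. Let $\Pi_-$ and $\Pi_+$ be the projections onto times $t<0$ and $t\ge0$. By Parseval's identity, the stage costs over all $t\in\mathbb Z$ sum to $\|f_\theta u\|^2$.

The past $\Pi_-u$ determines the state $x[0]$, the sequence $\Pi_-(f_\theta u)$, and the cost $J_-\ge0$ incurred before time zero. The cost from time zero onward is
$$\|\Pi_+(f_\theta u)\|^2+\|\Pi_-(f_\theta u)\|^2-J_-.$$
The input $u-f_\theta^{-1}\Pi_+(f_\theta u)$ has the same past and makes the first term vanish. So the optimal cost from $x[0]$ is at most $\|\Pi_-(f_\theta u)\|^2$, and the excess cost of $u$ equals $\|\Pi_+(f_\theta u)\|^2$. Any input that follows $K$ for $t\ge0$ therefore satisfies
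$$\|\Pi_+(f_\theta u)\|\le\varepsilon\|\Pi_-(f_\theta u)\|.\tag{8}$$

For $v\in\mathbb C^{n_u}$, take $u(\zeta)=\Gamma_K(\zeta)^{-1}v/(\zeta-\lambda)$. Then $\Gamma_Ku$ is supported on negative times, so $u$ follows $K$ for $t\ge0$. With $\phi=f_\theta\Gamma_K^{-1}$,
$$\Pi_-(f_\theta u)=\frac{\phi(\lambda)v}{\zeta-\lambda},\qquad\Pi_+(f_\theta u)=\frac{\phi(\zeta)-\phi(\lambda)}{\zeta-\lambda}\,v.$$
The first function has squared norm $\|\phi(\lambda)v\|^2/(1-|\lambda|^2)$. The second is holomorphic in the disc and takes the value $\phi'(\lambda)v$ at $\lambda$. By Cauchy–Schwarz, its squared norm is at least $(1-|\lambda|^2)\|\phi'(\lambda)v\|^2$. As $v$ is arbitrary, (8) yields
$$\|\phi'(\lambda)\phi(\lambda)^{-1}\|\le\frac\varepsilon{1-|\lambda|^2}.$$
The function $Y=f_\theta(0)\phi^{-1}$ satisfies $Y(0)=I$ and $Y'=-Y\phi'\phi^{-1}$. Grönwall's inequality along the radius gives $1+\|Y(\lambda)-I\|\le\exp(\varepsilon\operatorname{artanh}|\lambda|)$, which is the claim. ∎

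### C.2 A Fourier matrix inside the family

Let $\mathcal I=\{0,\dots,q-1\}^p$ and $D=q^p$.

**Lemma C.2.** *There exist $n\le\kappa^2e^{C\Lambda}$, polynomials $g_j$ as above, weights $\theta^a\in[1,\kappa]^p$, points $\lambda_b$ with $1-|\lambda_b|\ge e^{-C\Lambda}$, and unimodular numbers $\gamma_b$ such that*
$$\Big|\gamma_b\frac{f_{\theta^a}(\lambda_b)}{f_{\theta^a}(0)}-e^{-2\pi i\langle a,b\rangle/q}\Big|\le\frac1{10}\qquad\text{for all }a,b\in\mathcal I.$$

*Proof. Step 1: frequency bands.* Choose angles $\omega_b\in[1,2]$ at mutual distance at least $1/D$. Let $\eta=c/((1+\mu)D^2)$ for a small constant $c$. Define
$$r_{0,b}=\eta,\qquad r_{j,b}=r_{j-1,b}\,e^{-4\pi^2b_j/\mu},\qquad I_{j,b}=\omega_b+[r_{j,b},r_{j-1,b}).$$
The sets $E_j=\bigcup_b(I_{j,b}\cup-I_{j,b})$, $j\in[p]$, are symmetric and disjoint. Put
$$\sigma=\eta^2e^{-4\pi^2pq/\mu},\qquad\lambda_b=e^{-\sigma+i\omega_b}.$$
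Then $\sigma\le\eta r_{p,b}$ and $1-|\lambda_b|\ge\sigma/2\ge e^{-C\Lambda}$.

At $\omega=\omega_b+y$ with $0<y\le\eta$, the kernel in (7) is
$$\frac{\lambda_b}{e^{i\omega}-\lambda_b}=\frac1{e^{\sigma+iy}-1}=\frac1{iy}+O\Big(1+\frac\sigma{y^2}\Big).$$
So $I_{j,b}$ contributes $-2\pi ib_j/\mu+O(\eta)$ to $\mathcal H[1_{E_j}](\lambda_b)$. The rest of $E_j$ has length at most $2D\eta$. It lies at circular distance at least $1/(2D)$ from $\omega_b$, where the kernel is $O(D)$. Hence
$$\mathcal H[1_{E_j}](\lambda_b)=-2\pi ib_j/\mu+O(D^2\eta).\tag{9}$$

*Step 2: weights.* Define $\theta^a$ by $\log(1+\theta_j^a/2)=\log(3/2)+\mu a_j/q$. By the definition of $\mu$, it lies in $[1,\kappa]^p$. Let $W_\theta^\circ=2+\sum_j\theta_j1_{E_j}$. Since the $E_j$ are disjoint,
$$\log W_\theta^\circ=\log2+\sum_j\log(1+\theta_j/2)\,1_{E_j}.$$
Put $\vartheta_b=2\pi|b|\log(3/2)/\mu$ and $\gamma_b=e^{i\vartheta_b}$. By (9) and $\mathcal H[1]=0$,
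$$i\vartheta_b+\mathcal H[\log W_{\theta^a}^\circ](\lambda_b)=-2\pi i\langle a,b\rangle/q+O\big((1+\mu)D^2\eta\big).$$
Choose $c$ so that the error is at most $1/40$.

*Step 3: finite memory.* Let $\chi_j$ be the Fejér mean of $1_{E_j}$ of degree less than $n$. It is even and takes values in $[0,1]$. So $\chi_j=|g_j|^2$ for a real polynomial $g_j$ of degree less than $n$.

The set $E_j$ consists of at most $2D$ arcs, so the $t$-th Fourier coefficient of its indicator is $O(D/|t|)$. Parseval's identity gives $\|\chi_j-1_{E_j}\|_{L^2}=O(D/\sqrt n)$. Moreover, $|\log W_\theta-\log W_\theta^\circ|\le\kappa\sum_j|\chi_j-1_{E_j}|$, and the kernel in (7) is bounded by $2/\sigma$. Thus
$$\big|\mathcal H[\log W_\theta-\log W_\theta^\circ](\lambda_b)\big|\le\frac{C\kappa D}{\sigma\sqrt n}.$$
This is at most $1/40$ for some $n\le\kappa^2e^{C\Lambda}$. The lemma follows from (7) and $e^{1/20}-1<1/10$. ∎

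### C.3 Completing the proofs

*Proof of Theorem 3.3(b).* Take the family of Lemma C.2. It has horizon $n^2(1+p\kappa)\le\kappa^5e^{C\Lambda}$. Let $\Phi$ be an $\varepsilon$-representation, and let $F_a\Phi$ satisfy (2) for $\theta^a$. Consider the $Dn_u\times Dn_u$ matrix $\mathbf M$ with blocks
$$\mathbf M_{ab}=\gamma_b\Gamma_{F_a\Phi}(\lambda_b)=\begin{bmatrix}I&-F_a\end{bmatrix}\begin{bmatrix}\gamma_bI\\\gamma_b\Phi s(\lambda_b)\end{bmatrix}.$$
Its rank is at most $k+n_u$.

If $\varepsilon\le1/(C\Lambda)$, the bound in Lemma C.1 is at most $1/10$ at every $\lambda_b$. Together with Lemma C.2, this gives
$$\|\mathbf M_{ab}-\mathbf F_{ab}\|\le\tfrac14,\qquad\mathbf F_{ab}:=e^{-2\pi i\langle a,b\rangle/q}I.$$
All $Dn_u$ singular values of $\mathbf F$ equal $\sqrt D$. By the Eckart–Young theorem,
$$D\,(Dn_u-k-n_u)\le\|\mathbf M-\mathbf F\|_F^2\le D^2n_u/16.$$
Since $D\ge4$, we conclude that $k\ge n_u(15D/16-1)\ge n_uD/2$. ∎

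*Proof of Proposition 4.1.* Use the delay line with $p=n_u=1$. Let $|g_1|^2$ be the Fejér mean of the indicator of $E=[-\pi/2,\pi/2]$, and note that $\mathcal H[1_E](\lambda)=\pi^{-1}\arctan\lambda$. Lemma C.1 with $\varepsilon=0$ gives $\Gamma_{K_\theta}=f_\theta/f_\theta(0)$. By (7), as $n\to\infty$,
$$\Gamma_{K_\kappa}(\lambda)/\Gamma_{K_1}(\lambda)\longrightarrow\exp\big(\mu\pi^{-1}\arctan\lambda\big)$$
locally uniformly in the disc. The limit is nonconstant and equals $-1$ at $\lambda=i\tanh(\pi^2/\mu)$. By Hurwitz's theorem, $\frac12(\Gamma_{K_1}+\Gamma_{K_\kappa})$ has a zero in the open disc for large $n$. This function is the return difference of the averaged gain. ∎

## D Bounding the excess risk

Let $\mathbf Z^{(h)}$ be the matrix of actuator noises, and let $\Pi_X$ be the projection onto the column space of $X$. We use three estimates from Appendices A and B of Zhang et al. (2022). They appear in the covariance concentration lemmas and in the proofs of the controller concentration lemmas. Their derivations use that the experts are stabilizing, and use neither the factorization nor diversity.

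Condition on the tasks. Under the sample size conditions of Theorem 3.4, the following hold together with probability at least $1-\delta$.

- **(E1)** For each $h\le H$, the matrix $(\mathbf X^{(h)})^\top\mathbf X^{(h)}/(N_1T)$ lies between $0.9\Sigma_x^{(h)}$ and $1.1\Sigma_x^{(h)}$.
- **(E2)** $\sup_{\Phi\in\mathbb R^{2k\times n_x}}\sum_{h\le H}\|\Pi_{\mathbf X^{(h)}\Phi^\top}\mathbf Z^{(h)}\|_F^2\lesssim\sigma_z^2\mathcal C$.
- **(E3)** The target analogue of (E1) holds on any one subspace of dimension at most $2k$ chosen independently of the target data. In addition, $\|\Pi_{\mathbf X^{(H+1)}\hat\Phi^\top}\mathbf Z^{(H+1)}\|_F^2\lesssim\sigma_z^2(kn_u+\log(1/\delta))$.

In (E3) we choose the span of the rows of $\hat\Phi$ and $K^{(H+1)}$.

*Proof of Theorem 3.4.* Apply Lemma A.2 with $m=\lceil\log_4(12SN_1T)\rceil$, and write $\tilde K^{(h)}=\tilde K_{\theta^{(h)}}$. These gains factor through one matrix with $k$ rows. Since $\Psi_\theta\succeq R_\theta$,
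$$\|\tilde K^{(h)}-K^{(h)}\|_h^2\le\sigma_z^2/(N_1T)\qquad(h\le H+1).\tag{10}$$

**Pre-training.** For $h\le H$, put
$$\Delta_h=\hat F^{(h)}\hat\Phi-\tilde K^{(h)},\qquad\mathbf E_h=\mathbf Z^{(h)}+\mathbf X^{(h)}(K^{(h)}-\tilde K^{(h)})^\top.$$
The rows of all the $\Delta_h$ lie in the row space of one matrix $\Phi\in\mathbb R^{2k\times n_x}$. Optimality in (1) gives
$$\sum_h\|\mathbf X^{(h)}\Delta_h^\top\|_F^2\le2\sum_h\big\langle\Pi_{\mathbf X^{(h)}\Phi^\top}\mathbf E_h,\ \mathbf X^{(h)}\Delta_h^\top\big\rangle.$$
By Cauchy–Schwarz, the left side is at most $4\sum_h\|\Pi_{\mathbf X^{(h)}\Phi^\top}\mathbf E_h\|_F^2$. Using (E1), (E2) and (10), we obtain
$$\sum_{h\le H}\|\Delta_h\|_h^2\lesssim\sigma_z^2\mathcal C/(N_1T).\tag{11}$$

**Diversity.** We use a standard leverage score argument. Let $V$ be the projection onto the column space of the $(H+1)\times r$ matrix with rows $\psi(\theta^{(h)})$. Its trace is at most $r$. By exchangeability, $\gamma=V_{H+1,H+1}$ has mean at most $r/(H+1)$. So with probability at least $1-\delta$,
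$$\gamma\le r/(\delta H)\le1/2.$$
On this event, set $a_h=V_{H+1,h}/(1-\gamma)$ for $h\le H$. Since $V$ fixes the columns of the matrix and $V^2=V$,
$$\psi(\theta^{(H+1)})=\sum_{h\le H}a_h\psi(\theta^{(h)}),\qquad\|a\|^2=\frac\gamma{1-\gamma}\le\frac{2r}{\delta H}.$$
In particular, $\tilde K^{(H+1)}=\sum_ha_h\tilde K^{(h)}$. Define $K^\circ=\sum_ha_h\hat F^{(h)}\hat\Phi$. By Cauchy–Schwarz, coverage, (10) and (11),
$$\|K^\circ-K^{(H+1)}\|_{H+1}^2\lesssim\frac{\sigma_z^2}{N_1T}+\frac r{c_{\rm cov}\delta}\cdot\frac{\sigma_z^2\mathcal C}{HN_1T}.\tag{12}$$

**Fine-tuning.** Drop the superscript $H+1$, and write $\Pi=\Pi_{\mathbf X\hat\Phi^\top}$. Since $K^\circ$ factors through $\hat\Phi$, least squares gives
$$\mathbf X(\hat F\hat\Phi-K)^\top=\Pi\mathbf Z+(I-\Pi)\mathbf X(K^\circ-K)^\top.$$
The two terms are orthogonal. The rows of $\hat F\hat\Phi-K$ and of $K^\circ-K$ lie in the subspace chosen in (E3), so
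$$0.9\,\|\hat F\hat\Phi-K\|_{H+1}^2\le\frac{\|\Pi\mathbf Z\|_F^2}{N_2T}+1.1\,\|K^\circ-K\|_{H+1}^2.$$
Substituting (E3) and (12), and using $N_2\le N_1$, proves (3). ∎
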